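# Load Balancing for Every p-norm: Constant Reassignments Require Amortization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online load balancing when reassignments are limited at each arrival, rather than on average. Bernstein, Kopelowitz, Pettie, Porat and Stein maintain an assignment of clients to servers that is 8-competitive in every $p$-norm, using an amortized $O(1)$ reassignments. We show that the amortization cannot be removed, whatever constant replaces 8. On $n$ servers, every algorithm that is $O(1)$-competitive for the maximum load makes $\Omega(2^{\log^* n})$ expected reassignments at some arrival. This holds for randomized algorithms, when clients never depart and form the edges of a forest. The proof simulates deletions by insertions, and so transfers a recent fully dynamic lower bound of Dhulipala and Gowda.

For simple graphs we also give a reduction in the opposite direction. Together with an offline result of Domingues, Erman, Nguyen and Solomon, it shows that the lower bound cannot be raised to any iterated logarithm on such instances. For every fixed $j$, there is a randomized exponential-time algorithm for online graph orientation that is $O(1)$-competitive in every $p$-norm. Against an oblivious adversary, it flips $O(\log^{(j)} n)$ edges in expectation at each insertion.

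**Keywords and phrases** Online Matching, Graph Orientation, Worst-Case Recourse, Lower Bounds

## 1 Introduction

An online load balancer receives clients one at a time and places each on a server that can handle it. If placements are final, the best competitive ratio for the maximum load on $n$ servers is $\Theta(\log n)$ [4]. Much better ratios are possible if old clients may be moved. Gupta, Kumar and Stein [13] obtained a constant ratio with an amortized $O(1)$ reassignments. Bernstein, Kopelowitz, Pettie, Porat and Stein [7] obtained the same guarantee for all $p$-norms of the loads at once.

**Amortization**

The model in [7] is introduced as one in which $O(1)$ clients may be moved whenever a client arrives. The algorithm given there meets this budget only on average: it may save for a long time and then move many clients together. It is natural to try to spread these moves out, perhaps at the price of a larger constant ratio.

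There is no offline obstacle to doing so. If the clients form a forest, an algorithm that knows the future keeps every load at most 1 without moving anyone. We show that an online algorithm nevertheless cannot spread its moves out.

### 1.1 Bipartite matching and edge orientation

**Bipartite matching**

There are $n$ servers, known in advance. Clients arrive online, each with a non-empty set of neighboring servers, and never depart. After each arrival, every client must be assigned to one of its neighbors. Changing the server of an earlier client is a *reassignment*. The *load* of a server is the number of clients assigned to it.

Algorithms may be randomized. Expectations are taken over their coins for a fixed arrival sequence, so the adversary is oblivious. An algorithm is *$c$-competitive in the $p$-norm* if, at all times, the expected $p$-norm of its loads is at most $c$ times the optimum for the current clients.

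**Graph orientations**

A client with two neighbors is an edge between two servers, and assigning it means choosing its tail. Loads are then out-degrees, and reassignments are *flips*. A *forest sequence* is an arrival sequence of edges that form a forest.

We call an algorithm *$b$-bounded* if, on every forest sequence, every server has expected load at most $b$ at all times. Forests have orientations of out-degree at most 1, so an algorithm that is $b$-competitive in the $\infty$-norm is $b$-bounded.

**Update sequences**

Our proofs also use the offline fully dynamic problem. An *update sequence* starts with the empty graph and inserts or deletes one edge at a time. The intermediate graphs, which are simple, are its *snapshots*.

A *fractional orientation* of the sequence divides each edge of each snapshot into two non-negative shares of sum 1, one for each endpoint. The load of a vertex is the sum of its shares. The *recourse* of an update is the sum, over the edges present both before and after it, of the absolute change in the share of one endpoint.

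Logarithms are binary, and $\log^{(j)}$ is the $j$-fold iterated logarithm.

### 1.2 Our results

Our main result is a lower bound for single arrivals and for runs of consecutive arrivals.

▶ **Theorem 1.** *For every integer $b\ge1$ there are constants $\gamma>0$ and $n_0$ such that the following holds for all integers $W\ge 1$ and $n\ge n_0W$. For every $b$-bounded algorithm on $n$ servers, there is a forest sequence of maximum degree at most $2b+1$, and a run of $t\ge W$ consecutive arrivals in it, during which the expected number of reassignments is at least $\gamma\, t\cdot 2^{\log^*(n/W)}$.*

The degree cannot be lowered. At maximum degree $2b$, orienting each edge by a fair coin gives expected load at most $b$ with no reassignments.

▶ **Corollary 2.** *Fix constants $c\ge1$ and $r\ge0$.*

1. *Every algorithm that is $c$-competitive in the $\infty$-norm makes $\Omega(2^{\log^* n})$ expected reassignments at some arrival.*
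2. *If such an algorithm makes at most $rt+g$ expected reassignments during any $t$ consecutive arrivals, for all $t$, then $g=\Omega(n)$.*
3. *There is a finite $p_0$ such that, for every $p\ge p_0$, no algorithm with at most $r$ expected reassignments at each arrival is $c$-competitive in the $p$-norm.*

*All three statements hold on forest sequences.*

The second statement is tight on forests, where the algorithm of [7] makes $O(n)$ reassignments in total. To our knowledge, no superconstant lower bound was previously known for large constant ratios without departures.

**Results for graph orientation**

The function $2^{\log^* n}$ grows very slowly. Our second result shows that a very slowly growing function is the right answer for graphs.

▶ **Theorem 3.** *For every fixed $j\ge1$ there is a randomized online algorithm for orienting a simple $n$-vertex graph under edge insertions, with the following guarantees. For every outcome of its coins, it is $O_j(1)$-competitive in every $p$-norm, $1\le p\le\infty$. On every fixed sequence, it flips $O_j(\log^{(j)}n)$ edges in expectation at each insertion.*

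Theorem 3 concerns flips only, as the algorithm solves a linear program of size $2^{\mathrm{poly}(n)}$. We do not prove such a bound for deterministic algorithms, or for clients with more than two neighbors.

### 1.3 Overview and Techniques for the Lower Bound

Our starting point is a recent lower bound for graphs with deletions.

▶ **Theorem 4** ([10, Theorem 1, Section 4 and Appendix A]). *Fix an integer $b\ge1$. For all sufficiently large $N$ there is an update sequence on $N$ vertices that inserts $m=\Theta_b(N)$ distinct edges once each, ends with the empty graph, and has only forests as snapshots. The union of its edges has maximum degree $2b+1$. Every fractional orientation of it with loads at most $b$ has total recourse $\Omega_b(m\,2^{\log^*N})$.*

This theorem needs deletions, because its edges together form a graph that is too dense for load $b$. We show that a hidden random string can take their place.

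▶ **Theorem 5.** *Let $\sigma$ be an update sequence on $N$ vertices that inserts $m\ge1$ distinct edges once each, ends with the empty graph, and has only forests as snapshots. Suppose that every fractional orientation of $\sigma$ with loads at most $b$ has total recourse at least $rm$. Let $h\ge0$ be an integer and let $n\ge N2^{m+h}$.*

*Then for every $b$-bounded algorithm on $n$ servers there is a forest sequence, and a run of $t\ge2^h$ consecutive arrivals in it, with at least $rt$ expected reassignments. The maximum degree of the forest is at most that of the union of the edges of $\sigma$.*

We run $\sigma$ on many copies of its vertex set. When $\sigma$ deletes an edge, we instead abandon a random half of the remaining copies. The instance is wired so that the remaining copies of this edge cross between the two halves, which keeps the whole graph acyclic. The algorithm does not know which half will survive, so its average behavior on the surviving copies is a fractional orientation of $\sigma$.

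Each deletion halves the number of arrivals needed to simulate an insertion. An amortized algorithm can therefore pay for late insertions out of its early savings. An algorithm with a budget for each arrival cannot.

### 1.4 Overview and Techniques for the Upper Bound

For Theorem 3 we use the following result, quoted in the form given in [10].

▶ **Theorem 6** ([11]). *For every fixed $j\ge2$, every update sequence on $N$ vertices whose snapshots have arboricity at most $\alpha$ can be oriented with out-degree $O_j(\alpha)$ and an amortized $O_j(\log^{(j)}N)$ flips per update.*

We turn any offline amortized bound of this kind into an online bound for each insertion.

▶ **Theorem 7.** *Let $n\ge2$ and $\alpha,\beta,k\ge1$ be integers. Suppose that every update sequence on $2^{3n^3}$ vertices whose snapshots have arboricity at most $4\alpha$ can be oriented offline with out-degree at most $4\alpha\beta$ and an amortized $k$ flips per update.*

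*Consider insertions into a simple $n$-vertex graph that always admits an orientation of out-degree at most $\alpha$. There is a randomized online algorithm that always has out-degree $O(\alpha\beta)$ and, on every fixed sequence, flips $O(k^8\log^*n)$ edges in expectation at each insertion.*

In particular, an offline bound of $2^{O(\log^*N)}$ flips at out-degree $O(\alpha)$ would make the single-arrival case of Theorem 1 tight up to a polynomial for simple graphs.

By the minimax theorem, it suffices to handle fixed prices for loads and flips on the tree of all possible inputs. Given the prices, each vertex chooses checkpoints at which it tries to give away its edges. The main cost comes from alternations between the checkpoints of the two endpoints of an edge. To count these, we read depth in the tree as time and build one update sequence in which they occur. Most alternations are then charged to an out-edge in an offline orientation of that sequence.

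### 1.5 Related work

**Related work on online bipartite matching**

The bounds of [7, 13] are amortized, as is the $O(\log^2 n)$ bound of Bernstein, Holm and Rotenberg [6] for exact matching with $n$ clients. Repeatedly abandoning half of the servers is the idea behind the lower bound of Azar, Naor and Rom [4] for algorithms without reassignments.

**Related work on graph orientations**

Brodal and Fagerberg [8] introduced fully dynamic orientations and obtained an amortized $O(\log n)$ flips. This was recently improved in [14, 9, 11], and [11] also de-amortizes offline orientations. Kopelowitz, Krauthgamer, Porat and Solomon [15] gave online worst-case bounds.

Closest to Theorem 3 is the algorithm of Bender, Kopelowitz, Kuszmaul, Porat and Stein [5] for incremental forests. With high probability, it has out-degree 3 and makes $O(\log\log n)$ flips per insertion. It is efficient, whereas Theorem 3 gives fewer expected flips and applies to all simple graphs.

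**Related techniques**

Peng and Rubinstein [16] turn worst-case incremental algorithms into fully dynamic ones when the deletion order is known. Their logarithmic overhead would erase the bound of Theorem 4. Theorem 5 loses nothing in recourse and pays in the number of vertices instead. In the other direction, Afshani [1] transfers certain worst-case incremental data structure lower bounds to the amortized fully dynamic setting.

Our wiring is a graph cover of the kind used in [3], and it is related to the step in [10] that copies a graph and exchanges neighbors. Charging alternations to out-edges or flips also follows [10]. The tokens in Section 4 are thinned as in adaptive sampling [12], and the lines there resemble the shortcuts of [2].

## 2 Simulating Deletions by Insertions

Let $\sigma$ be as in Theorem 5, with vertex set $V$. Number its edges $e_1,\dots,e_m$ in order of *deletion*, and write $e_i=u_iv_i$. Let $F_i$ be the snapshot just before $e_i$ is deleted.

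The servers are the pairs $(v,x)$ with $v\in V$ and $x\in\{0,1\}^{m+h}$. Any further servers are unused. Write $x\oplus i$ for $x$ with bit $i$ flipped. The *copy* $e_i^x$ of $e_i$ is the client with neighbors
$$(u_i,x)\quad\text{and}\quad(v_i,x\oplus i).$$
Each server is a neighbor of at most one copy of each edge, which gives the degree bound in Theorem 5.

For $y\in\{0,1\}^{m+h}$, let $Q_j(y)$ be the set of strings that agree with $y$ in the first $j$ bits. We define an arrival sequence $\sigma_y$ by going through $\sigma$.

- When $\sigma$ inserts $e_i$ after exactly $j$ deletions, the *batch* of clients $e_i^x$ with $x\in Q_j(y)$ arrives, in lexicographic order.
- When $\sigma$ deletes an edge, nothing happens.

In the first case $i>j$, so both neighbors of each new client have their strings in $Q_j(y)$. Note also that the part of $\sigma_y$ produced before deletion $j+1$ depends only on $y_1,\dots,y_j$.

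▶ **Lemma 8.** *Every $\sigma_y$ is a forest sequence.*

**Proof.** Suppose that its clients contain a cycle. Let $i$ be the smallest index such that the cycle contains a copy of $e_i$. Only copies of $e_i$ change bit $i$, so the cycle contains at least two of them. Removing them leaves paths on which bit $i$ is constant, with opposite values on consecutive paths. Choose such a path $R$ on which bit $i$ differs from $y_i$.

The strings on $R$ lie outside $Q_i(y)$, so all clients of $R$ arrived before $e_i$ was deleted. They are copies of edges with index greater than $i$, and hence of edges in $F_i$.

Extend $R$ by the copies of $e_i$ at its two ends, and erase the strings. Consecutive clients share a server, so they are copies of different edges. We obtain a non-backtracking walk in the forest $F_i$ that uses $e_i$ twice, which is impossible. ◀

**Proof of Theorem 5.** Choose $y$ uniformly at random and run the algorithm on $\sigma_y$. After each update of $\sigma$, for each edge $e_i$ that is present and each endpoint $v$ of it, define
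$$z(e_i,v)=\Pr[\text{a copy of } e_i \text{ is assigned to the server } (v,y)].$$
The probability is over $y$ and the coins of the algorithm.

We first check that these are valid shares. While $e_i$ is present, the arrivals so far are the same for $y$ and for $y\oplus i$. Therefore
$$z(e_i,v_i)=\Pr[e_i^{y\oplus i}\text{ is at }(v_i,y)]=\Pr[e_i^{y}\text{ is at }(v_i,y\oplus i)]=1-z(e_i,u_i).$$
The shares of $v$ sum to at most the expected load of $(v,y)$, which is at most $b$ by Lemma 8. So $z$ is a fractional orientation of $\sigma$ with loads at most $b$, and its total recourse is at least $rm$.

A deletion changes no surviving share. Hence some insertion has recourse at least $r$. Suppose that it comes after $j$ deletions. Let $t=2^{m+h-j}$ be the size of its batch, and let $X$ be the number of reassignments during the batch. For a string $x$, let $X_x$ count the indices $i$ for which $e_i^x$ is reassigned during the batch.

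Since $z(e_i,u_i)$ is the probability that $e_i^y$ is at $(u_i,y)$, the recourse of this insertion is at most $\mathbb E[X_y]$. Now condition on $y_1,\dots,y_j$ and on the coins. This fixes all the numbers $X_x$, whose sum is at most $X$, while $y$ remains uniform among $t$ strings. Thus
$$r\le\mathbb E[X_y]\le\mathbb E[X]/t.$$
So for some fixed $y$ the batch causes at least $rt$ expected reassignments, and $t\ge2^h$. ◀

**Proof of Theorem 1.** Let $h=\lceil\log W\rceil$ and $N=\lfloor\log(n/W)/(2b+2)\rfloor$. If $n_0$ is large enough, Theorem 4 applies to $N$, and $\log^*N\ge\log^*(n/W)-2$. Its sequence has $m\le(b+\frac12)N$ edges, so
$$N2^{m+h}\le 2^{(2b+2)N}W\le n.$$
Apply Theorem 5 with $r=\Omega_b(2^{\log^*N})$. ◀

**Proof of Corollary 2.** For the first statement, take $b=\lceil c\rceil$ and $W=1$, and choose the most expensive arrival in the run.

For the second, choose a constant $\delta>0$ with $1/\delta\ge n_0$ and $\gamma2^{\log^*(1/\delta)}\ge r+1$. Taking $W=\lfloor\delta n\rfloor$ gives $g\ge W$.

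For the third, take $b=\lceil 2c\rceil$, fix $n\ge \max(n_0,2)$ with $\gamma2^{\log^*n}>r$, and set $p_0=\log n$. For $p\ge p_0$, the optimal $p$-norm on a forest is at most $n^{1/p}\le2$. A $c$-competitive algorithm is therefore $b$-bounded, and Theorem 1 applies with $W=1$. ◀

## 3 Graph Orientation: Preliminaries and Main Lemma Statement

We first derive Theorem 3 from Theorem 7. Following [7], the *local degeneracy* $\ell_v$ is the largest minimum degree of a subgraph containing $v$. It never decreases under insertions.

**Proof of Theorem 3.** Put an edge $uv$ in class $i$ if $2^i\le\min(\ell_u,\ell_v)<2^{i+1}$ just after its insertion. Class $i$ has no subgraph of minimum degree at least $2^{i+1}$, since the last edge of such a subgraph would belong to a higher class. So class $i$ has an orientation of out-degree at most $2^{i+1}$.

Run the algorithm of Theorem 7 separately on each class, with $\alpha=2^{i+1}$. Theorem 6, with $j+2$ in place of $j$, gives $\beta=O_j(1)$ and $k=O_j(\log^{(j+1)}n)$. An insertion affects one class, so it causes $O(k^8\log^*n)=O_j(\log^{(j)}n)$ expected flips.

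A vertex $v$ has edges only in classes with $2^i\le\ell_v$, so its out-degree is $O_j(\ell_v)$. By [7, Theorems 2 and 8, Corollary 9], there is an orientation that is optimal in every $p$-norm and whose out-degrees $d_v$ satisfy $d_v>\ell_v/2-1$. Equivalently, $\ell_v\le2d_v+1$.

At most $2\sum_vd_v\le2\sum_vd_v^p$ vertices have $\ell_v>0$. Hence $\|\ell\|_p\le4\|d\|_p$ for all finite $p\ge1$, and so also for $p=\infty$. ◀

**The tree of histories**

We turn to Theorem 7. We may assume $\alpha<n$, since otherwise no flips are needed.

A *history* is a sequence of distinct edges whose graph has an orientation of out-degree at most $\alpha$. Fix such an orientation $\mathcal O_x$ for each history $x$. Histories are the nodes of a tree $\mathcal T$, in which the parent of a node is obtained by removing its last edge. With $J=n^3$, we have $2|\mathcal T|\le2^J$.

For a non-root node $a$, let $e_a$ be its last edge and let $\mathcal T_a$ be its subtree. A *strategy* specifies shares for $e_a$ at every node of $\mathcal T_a$, for every $a$. It is thus an online fractional algorithm. Let $\mathrm{load}_v(x)$ be the load of $v$ at $x$. Let $\mathrm{move}(x)$ be the recourse of the step into $x$, taken to be 0 at the root.

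Given non-negative *weights* $w_v(x)$ and *prices* $\mu(x)$, the *cost* of a strategy is
$$\sum_{v,x}w_v(x)\,\mathrm{load}_v(x)+\sum_x\mu(x)\,\mathrm{move}(x).$$
We write $|w|$ and $|\mu|$ for the sum of all weights and the sum of all prices.

▶ **Lemma 9.** *Under the hypothesis of Theorem 7, there are $B=O(\alpha\beta)$ and $R=O(k^8\log^*n)$ such that, for all weights and prices, some strategy has cost at most $B|w|+R|\mu|$.*

**Proof of Theorem 7.** The strategies form a compact convex set, on which the functions $\mathrm{load}_v(x)-B$ and $\mathrm{move}(x)-R$ are convex and continuous. By Lemma 9, no convex combination of these functions is positive everywhere. By the minimax theorem, a single strategy makes all of them non-positive. It can be found by linear programming.

To round it, let each edge designate one endpoint and draw a threshold uniformly from $[1/3,2/3]$ when it arrives. The designated endpoint is the tail whenever its share is at least the threshold. A tail always has share at least $1/3$, so out-degrees are at most $3B$. An edge flips with probability at most three times the change in its share, so each insertion causes at most $3R$ expected flips. ◀

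## 4 Checkpoints and Alternations

We now prove Lemma 9. If all prices are zero, use $\mathcal O_x$ at each node $x$.

Otherwise, scale weights and prices together so that $|\mu|=|\mathcal T|$, and replace each $\mu(x)$ by $\lfloor\mu(x)\rfloor+1$. This only increases costs and at most doubles $|\mu|$, so it loses a factor of 2 in $R$. Then multiply all weights and prices by $2^J$. From now on,
$$\text{each }\mu(x)\text{ is a positive multiple of }2^J,\qquad |\mu|\le2^{2J}.\tag{1}$$

**The strategy**

Let $K\ge2$ be a parameter, to be fixed later. Sums over $y$ below range over the children of $x$.

▶ **Definition 10.** For each vertex $v$, define counters from the leaves up. Let $\hat c_v(x)=w_v(x)+\sum_yc_v(y)$. If $\hat c_v(x)\ge K\mu(x)$, call $x$ a *checkpoint* of $v$ and set $c_v(x)=(K-1)\mu(x)$. Otherwise set $c_v(x)=\hat c_v(x)$. Also define the integers
$$\hat f_v(x)=\lceil w_v(x)/K\rceil+\sum_yf_v(y),\qquad f_v(x)=\min(\mu(x),\hat f_v(x)).$$
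Finally, let $\varepsilon_v=\hat c_v-c_v$ and $o_v=\hat f_v-f_v$.

Telescoping gives
$$\sum_{v,x}\varepsilon_v(x)\le|w|,\qquad \sum_{v,x}o_v(x)\le|w|/K+n|\mathcal T|.$$
We have $\varepsilon_v(x)\ge\mu(x)$ at checkpoints of $v$, and $\varepsilon_v(x)=0$ elsewhere. Therefore
$$\sum_v\ \sum_{\text{checkpoints }x\text{ of }v}\mu(x)\le|w|.\tag{2}$$
Since $c_v(x)<K\mu(x)$ always holds, induction gives $\hat c_v\le K\hat f_v$ and $c_v\le Kf_v$. In particular, $f_v(x)=\mu(x)$ at checkpoints of $v$.

Our strategy is integral. It chooses the tail of $e_a=uv$ at a node $x\in\mathcal T_a$ as follows.

- If $x$ is a checkpoint of exactly one endpoint, the other endpoint is the tail.
- If $x$ is a checkpoint of both, the edge is directed as in $\mathcal O_x$.
- Otherwise the edge keeps its direction, which is arbitrary if $x=a$.

Let $\nu_a(x)=\min(f_u(x),f_v(x))$.

▶ **Claim 11.** *The cost of the strategy is at most*
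$$K|\mu|+\alpha|w|+2\sum_a\ \sum_{x:\ e_a\text{ flips at }x}\nu_a(x).$$

**Proof.** Fix $a$, and let $s(x)$ be the tail of $e_a$ at $x$. Sum the identity
$$w_{s(x)}(x)=c_{s(x)}(x)+\varepsilon_{s(x)}(x)-\sum_yc_{s(x)}(y)$$
over $x\in\mathcal T_a$. The counters cancel except at $a$ and at flips. The node $a$ leaves $c_{s(a)}(a)\le K\mu(a)$.

If the tail changes from $u$ to $v$ at $x$, then $x$ is a checkpoint of $u$. The counters left at $x$, together with the price of the flip, amount to
$$c_v(x)-(K-1)\mu(x)+\mu(x)\le Kf_v(x)-(K-2)f_v(x)=2\nu_a(x).$$

Finally, $\varepsilon_{s(x)}(x)$ is nonzero only if $x$ is a checkpoint of both endpoints, in which case $s(x)$ is the tail in $\mathcal O_x$. So each $\varepsilon_v(x)$ is counted for at most $\alpha$ nodes $a$. ◀

A path in $\mathcal T$ is *vertical* if it joins a node to one of its ancestors. It may consist of a single node.

▶ **Claim 12.** *For each $a$ there is a multiset of vertical paths in $\mathcal T_a$ that covers each $x\in\mathcal T_a$ exactly $\nu_a(x)$ times. These can be chosen so that their total number $\Pi$, over all $a$, is at most $2|\mu|+\alpha|w|/K$.*

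**Proof.** Let $e_a=uv$. Build the paths from the leaves up, extending as many as possible at each node and starting new ones as needed.

The number of paths that reach the children of $x$ is $\sum_y\nu_a(y)\le\min(\hat f_u(x),\hat f_v(x))$. If some cannot be extended to $x$, then $\nu_a(x)=\mu(x)$, and at most $\min(o_u(x),o_v(x))$ of them end. Charge these to the tail of $e_a$ in $\mathcal O_x$. At most $\mu(a)$ further paths end at $a$. Hence
$$\Pi\le|\mu|+\alpha\big(|w|/K+n|\mathcal T|\big),$$
and $\alpha n|\mathcal T|\le|\mu|$ by (1). ◀

We call these the *paths of $a$*. At most $\mu(x)$ of them contain any node $x$.

Along such a path, the flips of $e_a=uv$ alternate in direction. Group them into consecutive pairs, called *turns*, leaving at most one flip unpaired. Each turn has a *$u$-end*, which is a checkpoint of $u$, and a *$v$-end*, which is a checkpoint of $v$. The turns of a path occupy disjoint subpaths. Let $Z$ be the total number of turns on all paths.

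▶ **Lemma 13.** *We have $Z\le24\alpha\beta|w|+\Lambda\Pi$, for some $\Lambda=O(k^8\log^*n)$ that is at least 2 and depends only on $k$ and $n$.*

**Proof of Lemma 9.** Set $K=\Lambda$. The double sum in Claim 11 is at most $2Z+\Pi$. By Claim 12 and Lemma 13, the cost is at most
$$\Lambda|\mu|+\alpha|w|+96\alpha\beta|w|+6\Lambda\Pi\ \le\ 13\Lambda|\mu|+103\alpha\beta|w|.$$
Allowing for the rounding of prices, we may take $B=103\alpha\beta$ and $R=26\Lambda$. ◀

It remains to prove Lemma 13. We will represent each vertex by copies of two kinds, tokens and lines, which travel up the tree along with the paths.

**Tokens**

For each vertex $v$, process $\mathcal T$ from the leaves up. A node $x$ does the following.

1. It collects the tokens of $v$ kept by its children.
2. If it is a checkpoint of $v$, it creates $2\mu(x)$ new tokens with *ranks* in $\{0,\dots,J\}$. For each $i\le J$, exactly $2\mu(x)/2^i$ of them have rank at least $i$.
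3. While it has more than $2\mu(x)$ tokens, it discards all tokens of the lowest remaining rank. It keeps the rest.

Let $D_v(x)$ be the largest rank discarded at $x$, or $-1$ if nothing is discarded. All tokens kept at $x$ have rank greater than $D_v(x)$.

▶ **Claim 14.** *If $x$ creates or discards tokens of $v$, then it keeps at least $\mu(x)$ tokens of $v$.*

**Proof.** By (1), $v$ has at most $2|\mu|/2^J\le2\mu(x)$ tokens of rank $J$ in total, so these are never discarded.

In every collection that arises, and for every $i<J$, at least half of the tokens of rank at least $i$ have rank at least $i+1$. Indeed, this holds for new tokens, and it is preserved by unions and by discarding the lowest rank. So each round of discarding leaves at least half of the tokens. ◀

Fix $a$ and an endpoint $v$ of $e_a$. From its lowest checkpoint of $v$ upward, each path of $a$ holds one token of $v$ that is kept at the current node. Different paths of $a$ hold different tokens. A path takes a free token at its lowest checkpoint, and takes another whenever it reaches a node that discards its token. A free token exists by Claim 14, since at most $\mu(x)$ paths of $a$ contain $x$.

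A node where the path changes its token is a *transfer*. A maximal subpath on which it holds one token is a *ride*. So each path has a sequence of rides for each of its two endpoints, and ranks strictly increase along each sequence.

The *size* of a ride for $v$ is the number of $v$-ends of the path's turns that it contains. The sizes of all rides sum to $2Z$. Let $\lambda=144k$. By averaging, there is an $M\in\{1,\lambda,\dots,\lambda^7\}$ such that the rides with size in $(M,\lambda M]$ have total size at most $Z/4$. Call a ride *short* if its size is at most $M$, and *long* if its size exceeds $\lambda M$.

**Lines**

Lines will stand in for tokens on short rides. Let $i_0=\lceil2\log(14M)\rceil$.

Suppose that a token of $v$ with rank $i\ge i_0$ is discarded at $x$. Going up from $x$, call a node a *record* if its value of $D_v$ exceeds all earlier values on the way. The node $x$ itself is the first record. The first $\lceil2^{i/2}\rceil$ records, or all records if there are fewer, are the *stops* of this token's *line*. The line runs from $x$ to its last stop.

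By (2), at most $2|w|/2^i$ tokens have rank $i$. So the total number of stops of all lines is at most
$$\sum_{i\ge i_0}\frac{2|w|}{2^i}\cdot2\cdot2^{i/2}\le14\cdot2^{-i_0/2}|w|\le|w|/M.\tag{3}$$

Suppose that a path reaches a transfer where it loses a token of $v$ with rank at least $i_0$, and that it is not using a line of $v$ at that node. It then starts to use that token's line, and continues until the line or the path ends. Each line is used by at most one path of each $a$, because at most one of them held its token just before it was discarded.

▶ **Claim 15.** *Every transfer at which a path loses a token of $v$ with rank at least $i_0$ is a stop of the line of $v$ that it uses there. A path uses at most $L=O(\log^*n)$ lines for each endpoint.*

**Proof.** Suppose that the path starts to use a line at $x$, after losing a token of rank $i$. Let $x'$ be a later transfer for $v$. At every node from $x$ up to but excluding $x'$, the rank held by the path exceeds $D_v$. The rank held never decreases, and the token lost at $x'$ has rank at most $D_v(x')$. So $x'$ is a record, and it is a stop if it lies on the line.

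If $x'$ lies beyond the line, then the line has $\lceil2^{i/2}\rceil$ stops. Their values of $D_v$ are distinct and at least $i$, so the token lost at $x'$ has rank at least $i+2^{i/2}$. Since ranks are at most $J=n^3$, this can happen only $O(\log^*n)$ times. ◀

**Proof of Lemma 13.** A *leg* of a path is a long ride, or a maximal subpath on which it uses one line. The *carrier* of the leg is the corresponding token or line. The total number $G$ of legs satisfies
$$G\le\frac{2Z}{\lambda M}+2L\Pi.\tag{4}$$

*The update sequence.* Its vertices are the tokens and lines. By (1), there are at most $4n|\mu|\le2^{3n^3}$ of them.

Consider a path of $a$, with $e_a=uv$. For each of its legs for $u$ and each of its legs for $v$ that intersect, create an edge between their carriers. This edge is present at the depths of the nodes in the intersection. We go through the depths in increasing order, and pass from one to the next by first deleting and then inserting edges.

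For each endpoint, the legs of a path form two families of disjoint intervals. Two such families, of sizes $q$ and $q'$, have at most $q+q'$ intersecting pairs. So we create at most $2G$ edges and make at most $4G$ updates.

At a given depth, a carrier of $v$ is located at no more than one node $x$. For each edge $uv$ of the history $x$, at most one path for that edge uses the carrier there, and this path has at most two legs for $u$ at $x$. The graph at this depth is therefore simple. Directing its edges according to the orientations $\mathcal O_x$ gives out-degree at most $2\alpha$, so its arboricity is at most $4\alpha$. Every other snapshot is a subgraph of one of these graphs.

By hypothesis, the update sequence has an orientation with out-degree at most $4\alpha\beta$ and at most $4kG$ flips. Fix such an orientation.

*Witnesses.* We give most ends of turns a *witness* node and a leg containing it.

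- An end in a long ride is its own witness, and its leg is that ride.
- Consider an end in a short ride that has rank at least $i_0$ and is not the last ride for its endpoint. Its witness is the transfer just above the ride, and its leg is the one for the line used there. By Claim 15, the witness is a stop of that line.

For each endpoint, a path has at most $i_0$ rides of rank below $i_0$. By the choice of $M$, the number of turns that lack one of their two witnesses is at most
$$Z/4+2(i_0+1)M\Pi.\tag{5}$$

*Breaks.* A tree edge on a path is a *break* if some leg of the path contains exactly one of its two nodes. It is also a break if some edge created for the path is present at both depths with different directions. There are at most $2G+4kG\le6kG$ breaks in total.

A break separates the two witnesses of at most $2M+1$ turns. To see this, note that it must separate either the two ends of the turn, or one end from its witness. The first case applies to at most one turn. In the second case, the end lies in a short ride containing the lower node of the break, which allows at most $M$ turns for each endpoint.

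By (4), the number of turns with a break between their witnesses is at most
$$18kMG\le Z/4+36kML\Pi.\tag{6}$$

*The remaining turns.* For any other turn, both of its legs contain the whole subpath between its witnesses. The edge between their carriers is present, with one direction, at all depths of this subpath. Charge the turn to the triple consisting of this edge, its tail carrier, and the witness belonging to that carrier.

If the carrier is a token of $v$, the witness is a checkpoint of $v$ at which the token is kept. By (2), there are at most $2|w|$ such pairs of a token and a node. Each pair has at most $4\alpha\beta$ outgoing edges. An edge determines its path, so each triple is charged at most once.

If the carrier is a line, the witness is one of its stops. By (3), there are at most $|w|/M$ such pairs, again with at most $4\alpha\beta$ outgoing edges each. A triple is charged only by turns with an end in one short ride, so at most $M$ times.

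Hence at most $12\alpha\beta|w|$ turns remain. Adding (5) and (6) and rearranging gives
$$Z\le24\alpha\beta|w|+\big(4(i_0+1)M+72kML\big)\Pi.$$
Since $M\le(144k)^7$, the coefficient of $\Pi$ is at most some $\Lambda=O(k^8\log^*n)$ that depends only on $k$ and $n$. ◀
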